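# The price of warping in a Gaussian white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation under $\mathbb L^p$ risk, $p\ge2$, in heteroscedastic white noise on $[0,1]^d$. A warp is any invertible measurable change of variable that makes the noise homogeneous. We ask when hard thresholding in a warped wavelet basis keeps the maxiset of ordinary hard thresholding. Under a Muckenhoupt condition on the variance, only quasiconformal warps do so at rates faster than $n^{-1/(pd)}$, and all of them do so at rates slower than $n^{-1/(d+2)}$. For $d\ge2$, a generic continuous variance function has no quasiconformal warp, while an explicit discontinuous warp always keeps the maxiset at rates slower than $n^{-1/(pd)}$. For a power singularity along a hyperplane, we compute the best exponent that any warp achieves over usual Besov balls. It can be strictly smaller than the minimax exponent.

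*Keywords:* maxiset, warped wavelets, Muckenhoupt weights, quasiconformal maps, heteroscedastic noise.

*Primary:* 62G08. *Secondary:* 62G20, 42C40, 30C65.

## 1 Introduction

Let $\Omega=[0,1]^d$ and suppose that we observe
$$dY(x)=f(x)\,dx+n^{-1/2}v(x)\,dW(x),\qquad x\in\Omega,\quad n\ge3,\tag{1}$$
where $W$ is a Brownian sheet. The positive function $v$ is known, and is normalized so that $d\mu=v^{-2}dx$ is a probability measure. The risk of an estimator $\hat f$ is $\mathbb E_f\|\hat f-f\|_p^p$, with $2\le p<\infty$. This is the white noise counterpart of regression with design distribution $\mu$ (Brown and Low (1996)).

For $d=1$, Chesneau (2005) treats (1) with two bases. He uses ordinary wavelets over usual Besov balls. Following Kerkyacharian and Picard (2004), he then uses wavelets warped by the primitive $G$ of $v^{-2}$, and describes the maxiset of the warped thresholding rule, that is, the set of functions it estimates at a given rate. Warped bases were developed further by Kulik and Raimondo (2009) and Pham Ngoc (2009), among others. Usual Besov balls with a vanishing design density were studied by Antoniadis, Pensky and Sapatinas (2014).

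The warped maxiset is described through $f\circ G^{-1}$, which leaves the comparison between the two bases open.

**Question 1.1.** *Does the warped procedure estimate every function that the ordinary procedure estimates, at the same rate? If not, can another choice of warp repair the loss?*

The second half matters most when $d\ge2$, where no warp is canonical. We allow all of them, including the Rosenblatt (1952) transform, optimal transport maps and discontinuous rearrangements.

We first compare maxisets at the rate $(\ln n/n)^{\alpha}$. For $\alpha>1/(pd)$, a warp that loses no function must be quasiconformal, although it is only assumed measurable. Quasiconformality is also sufficient for $\alpha<1/(d+2)$. Thus the classical warp on the interval costs nothing for $\alpha<1/3$. For $d\ge2$ the value $1/(pd)$ is a sharp threshold: below it a good warp always exists, and above it a generic continuous $v$ has none.

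We then measure the loss for $v\propto|x_1-\frac12|^{-\sigma/2}$, the analogue of Chesneau's main example. Over usual Besov balls, the best of all warps behaves as if $\sigma$ had been multiplied by $d$, as long as the resulting exponent stays above $1/(pd)$.

The closest analytical results concern homeomorphisms acting by composition on unweighted Besov and Sobolev spaces. See Vodop'yanov (1989), Bourdaud and Sickel (1999), Koch, Koskela, Saksman and Soto (2014), and Oliva and Prats (2017). There, quasiconformality characterizes the action on the scale invariant diagonal Besov spaces. Here the spaces are weighted and of weak type, and continuity of the map has to be proved. It does fail below the threshold. Our nonexistence statement uses the densities that are not Jacobians found by Burago and Kleiner (1998) and McMullen (1998), in the generic form of Dymond, Kaluža and Kopecká (2018). We know of no earlier lower bound that holds for every choice of warp.

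Section 2 introduces the weights, the warps and the two procedures. Section 3 compares the maxisets, and Section 4 treats Besov balls. Two technical lemmas are proved in Section 5.

## 2 Muckenhoupt condition, warps and thresholding procedures

All cubes lie in $\Omega$ and have sides parallel to the axes. We write $\ell(Q)$ for the side of $Q$, and $m(Q)=\int_Qm$ for a weight $m$. Infima of weights are essential infima. We put $\Delta_zF(y)=F(y+z)-F(y)$, defined when both points lie in $\Omega$. The constants $c,C>0$ may change at each occurrence.

### 2.1 Muckenhoupt condition

**Definition 2.1.** An integrable weight $m>0$ belongs to $\mathcal A_1$ if, for some $A$, we have $m(Q)\le A|Q|\inf_Qm$ for all cubes $Q$.

In that case $m^\theta\in\mathcal A_1$ for $0<\theta\le1+\epsilon$, for some $\epsilon>0$. This follows from the Jensen and reverse Hölder inequalities (Stein (1993), Chapter V). Throughout the paper we assume
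$$v^2\in\mathcal A_1.\tag{H1}$$
In particular $v\ge c$, but $v$ may be unbounded. Put $V_Q=\inf_Qv^2$.

**Lemma 2.1.** *We have $\mu(Q)\asymp|Q|/V_Q$ and, for $Q\subset Q'$,*
$$c\,(|Q|/|Q'|)^2\le\mu(Q)/\mu(Q')\le C\,|Q|/|Q'|.$$
*If two cubes $Q,Q'$ meet and $\mu(Q')\le K\mu(Q)$, then $\ell(Q')\le C_K\,\ell(Q)$.*

*Proof.* The first claim follows from $|Q|^2/\int_Qv^2\le\mu(Q)\le|Q|/V_Q$. The second follows from $V_{Q'}\le V_Q\le AV_{Q'}|Q'|/|Q|$. For the third, suppose that $\ell(Q')\ge\ell(Q)$. Both cubes lie in a cube of side at most $2\ell(Q')$, so the second claim gives $\mu(Q)\le C\mu(Q')|Q|/|Q'|$. $\square$

### 2.2 Warps

**Definition 2.2.** A *warp* is a bimeasurable bijection $G$ between two subsets of $\Omega$ of full measure that sends $\mu$ to Lebesgue measure. We set $H=G^{-1}$ and $w=v^2\circ H$.

For every measurable $\phi\ge0$,
$$\int\phi(H(y))\,w(y)\,dy=\int\phi(x)\,dx.\tag{2}$$

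**Definition 2.3.** A warp is *quasiconformal* if $H$ agrees a.e. with a homeomorphism of $(0,1)^d$ onto an open set, of class $W^{1,d}_{\rm loc}$, such that $|DH|^d\le K|\det DH|$ a.e. for some $K$.

For $d=1$, the primitive of $v^{-2}$ is such a warp. The next lemma is proved in the Appendix.

**Lemma 2.2.** *A warp is quasiconformal if and only if*
$$H\in W^{1,1}\quad\text{and}\quad|DH|^d\le Cw\ \text{ a.e.}\tag{3}$$
*In that case $w\in\mathcal A_1$, and the image under $H$ of any cube $R$ lies in a cube of $\mu$-measure at most $C|R|$.*

### 2.3 Procedures and maxisets

We use the tensor product basis built from the wavelets of Cohen, Daubechies and Vial (1993), of class $C^1$ and with $N\ge2$ vanishing moments. The functions of level $j\ge j_0$ are indexed by the family $\mathcal D_j$ of dyadic cubes of side $2^{-j}$, each cube being repeated at most $2^d$ times. The scaling functions are included in level $j_0$.

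Let $\Psi_Q$ be the basis function multiplied by $|Q|^{1/2}$. It is supported in a cube $Q^*\supset Q$ with $\ell(Q^*)\le C\ell(Q)$, and $|\Psi_Q|+\ell(Q)|\nabla\Psi_Q|\le C$. For $j>j_0$ it is orthogonal to the polynomials of degree less than $N$. In $\mathbb L^2$ we have
$$F=\sum_Qa_Q(F)\Psi_Q,\qquad a_Q(F)=|Q|^{-1}\int F\Psi_Q.$$
Summing over levels gives
$$\Big\|\nabla\sum_{j\le J}\sum_{Q\in\mathcal D_j}c_Q\Psi_Q\Big\|_\infty\le C2^J\max|c_Q|.\tag{4}$$

Let $\varepsilon_n=\sqrt{\ln n/n}$ and let $\kappa$ be a large enough constant. The ordinary and warped procedures are
$$\hat f=\sum_{\mu(Q)\ge\varepsilon_n^2}\hat a_Q\,1_{\{|\hat a_Q|\mu(Q)^{1/2}>\kappa\varepsilon_n\}}\Psi_Q,\qquad\hat a_Q=|Q|^{-1}\int\Psi_Q\,dY,$$
$$\hat f^G=\sum_{|Q|\ge\varepsilon_n^2}\hat a^G_Q\,1_{\{|\hat a^G_Q||Q|^{1/2}>\kappa\varepsilon_n\}}\Psi_Q\circ G,\qquad\hat a_Q^G=|Q|^{-1}\int(\Psi_Q\circ G)\,v^{-2}\,dY.$$
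When $d=1$ and $G$ is the primitive of $v^{-2}$, the second one is the estimator of Chesneau (2005, Theorem 5.1).

We always take $0<\alpha<N/(2N+d)$. The maxiset of a procedure $\tilde f$ is
$$\mathcal M(\tilde f,\alpha)=\Big\{f\in\mathbb L^p:\ \sup_n\varepsilon_n^{-2\alpha p}\,\mathbb E_f\|\tilde f-f\|_p^p<\infty\Big\}.$$

**Definition 2.4.** The warp $G$ is *lossless at $\alpha$* if $\mathcal M(\hat f,\alpha)\subset\mathcal M(\hat f^G,\alpha)$.

Put
$$\gamma=\alpha pd,\qquad q=p(1-2\alpha).$$
Then $\gamma<Nq$. The condition $\alpha>1/(pd)$ means $\gamma>1$, and $\alpha<1/(d+2)$ means $\gamma<q$.

To treat both procedures together, let $(F,\nu,\omega)$ be $(f,\mu,1)$ for $\hat f$ and $(f\circ H,dy,w)$ for $\hat f^G$. By Lemma 2.1 and the definition of a warp, the empirical coefficients equal $a_Q(F)+\nu(Q)^{-1/2}\eta_Q$, where $\eta_Q$ is centered Gaussian with variance at most $C/n$. By (2), the loss is that of estimating $F$ in $\mathbb L^p(\omega)$.

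Define the layers
$$\mathcal L_i=\{Q:\ 2^{-(i+1)d}<\nu(Q)\le2^{-id}\},\qquad i\ge0.$$
They are finite. By Lemma 2.1, the cubes $Q^*$ of one layer have bounded overlap, and so do their dilates by any fixed factor. With $b_Q=|a_Q(F)|\nu(Q)^{1/2}$ and $m_Q=\omega(Q^*)\nu(Q)^{-p/2}$, set
$$S_1=\sup_{u>0}u^q\sum_Qm_Q1_{\{b_Q>u\}},\qquad S_2=\sup_i2^{i\gamma}\sum_{Q\in\mathcal L_i}\omega(Q^*)|a_Q(F)|^p.$$
Since $p-q=2\alpha p$,
$$S_1\le\Sigma_q,\quad S_2\le\Sigma_p,\qquad\text{where }\ \Sigma_r=\sum_Q\omega(Q^*)\nu(Q)^{-\alpha p}|a_Q(F)|^r.\tag{5}$$

The next lemma adapts the maxiset theorem of Kerkyacharian and Picard (2000) and Cohen, DeVore, Kerkyacharian and Picard (2001). We prove it in the Appendix, because a general warp need not give an unconditional basis.

**Lemma 2.3.**

1. *The risk of either procedure is at most $C(1+S_1+S_2)\varepsilon_n^{2\alpha p}$.*
2. *If $f\in\mathcal M(\hat f,\alpha)$, the quantities $S_1,S_2$ of the ordinary procedure are finite.*
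3. *If $f\in\mathcal M(\hat f^G,\alpha)$, then $[f\circ H]<\infty$, where*
$$[F]^q=\sup_{j,\ b>0}2^{j\gamma}b^q\sum_{R\in\mathcal D_j}\underline w_R|R|\,1_{\{|a_R(F)|>b\}},\qquad\underline w_R=|R^*|\Big/\int_{R^*}w^{-1}.$$

## 3 Maxiset study of warping

We shall use the condition
$$v^{2\alpha p}\in\mathcal A_1.\tag{H2}$$
It follows from (H1) when $\alpha p\le1$, hence always when $p=2$. It also holds whenever $v$ is bounded.

**Theorem 3.1.**

**(a)** *Let $\alpha>1/(pd)$ and assume (H2). Every warp that is lossless at $\alpha$ is quasiconformal.*

**(b)** *Let $\alpha<1/(d+2)$ and assume (H2). Every quasiconformal warp is lossless at $\alpha$.*

**(c)** *Let $d\ge2$. There is a warp, depending only on $v$, that is lossless at every $\alpha<1/(pd)$.*

Part (a) makes no assumption on $w$. By Lemma 2.2, the Muckenhoupt condition usually imposed on $w$ is one of its conclusions.

### 3.1 Proof of Theorem 3.1: necessary condition

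*Step 1: a uniform bound.* Let $X$ be the space of functions with $\|f\|_X=\Sigma_q^{1/q}+\Sigma_p^{1/p}<\infty$, computed for the ordinary procedure. Summing over layers shows that $\|f\|_p\le C\|f\|_X$, and $X$ is a quasi-Banach space.

By (5), Lemma 2.3 and losslessness, $[f\circ H]$ is finite on $X$. This functional is homogeneous and satisfies a quasi-triangle inequality. It is lower semicontinuous, because each $a_R(f\circ H)$ is continuous in $f$. Baire's theorem therefore gives
$$[f\circ H]\le C\|f\|_X,\tag{6}$$
and the same holds for complex valued $f$.

We apply (6) to $f_\xi(x)=\chi(x)e^{\mathrm i\xi x_k}$, where $\chi$ is smooth and $0\le\chi\le1$. For $\xi$ large, and for all $\xi\ge1$ if $\chi=1$,
$$|a_Q(f_\xi)|\le C\min(1,\xi\ell(Q))^N,$$
with $C$ independent of $\chi$. Lemma 2.1 gives $|Q^*|\mu(Q)^{-\alpha p}\le C\ell(Q)^{-\gamma}\int_Qv^{2\gamma/d}$, and $v^{2\gamma/d}$ is integrable by (H2). Since $\gamma<Nq$, we obtain
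$$\|f_\xi\|_X^q\le C\xi^\gamma\quad(\chi=1,\ \xi\ge1),\qquad\limsup_{\xi\to\infty}\xi^{-\gamma}\|f_\xi\|_X^q\le C\int_{\operatorname{supp}\chi}v^{2\gamma/d}.\tag{7}$$
For the second bound, note that any fixed number of levels contributes $O(1)$, and that $\Sigma_p^{q/p}=O(\xi^{\gamma q/p})=o(\xi^\gamma)$.

*Step 2: increments.* Let $|F|\le1$ and $z\ne0$. By (4), we can choose an integer $J$ with $2^{-J}\asymp|z|$ such that the levels $j\le J$, if any, contribute at most $1/2$ to $|\Delta_zF|$. Call $R\in\mathcal D_j$, $j>J$, bad if $|a_R(F)|>c\,2^{-(j-J)\gamma/(2q)}$. If $c$ is small, the levels $j>J$ add up to at most $1/4$ in modulus outside the cubes $R^*$ with $R$ bad. Moreover,
$$\sum_{R\text{ bad}}\underline w_R|R|\le C[F]^q\sum_{j>J}2^{-j\gamma}2^{(j-J)\gamma/2}\le C[F]^q|z|^\gamma.$$

Put $w_\delta(y)=\inf\{\underline w_R:\ y\in R^*,\ \ell(R)\le\delta\}$. Then $w_\delta\ge c$. By Lebesgue's differentiation theorem, $w_\delta\uparrow w$ a.e. as $\delta\downarrow0$. If $|\Delta_zF(y)|>1$, then $y$ or $y+z$ lies in some $R^*$ with $R$ bad. Hence, for $\delta\ge C|z|$,
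$$\int\min\{w_\delta(y),w_\delta(y+z)\}\,1_{\{|\Delta_zF(y)|>1\}}\,dy\le C[F]^q|z|^\gamma.\tag{8}$$

*Step 3: $H$ is a Sobolev map.* We use the following elementary fact:

$(*)$ If $|\theta|>7\lambda$, then $|e^{\mathrm i\xi\theta}-1|>1$ for at least one third of the $\xi\in[1/\lambda,2/\lambda]$.

Apply (6), (7) and (8) to $F=e^{\mathrm i\xi H_k}$, and average over $\xi$. This gives
$$|\{|\Delta_zH_k|>7\lambda\}|\le C(|z|/\lambda)^\gamma,\qquad0<\lambda\le1.$$
As $\gamma>1$, we may take $1<r<\gamma$ and integrate to get $\|\Delta_zH\|_r\le C|z|$. Therefore $H\in W^{1,r}$.

*Step 4: the distortion.* We now localize, in the spirit of Theorem 2.8 of Koch, Koskela, Saksman and Soto (2014). Let $B$ be an open ball with $2B\subset\Omega$, and let $\chi$ equal $1$ on $B$ and vanish outside $2B$. Fix $\zeta>0$ and take $z=he_m$ and $\xi=\zeta/h$, where $e_m$ is a coordinate vector.

As $h\to0$, the function $|\Delta_z(f_\xi\circ H)|$ converges in measure on $H^{-1}(B)$ to $|e^{\mathrm i\zeta\partial_mH_k}-1|$. Also $w_\delta(\cdot+z)\to w_\delta$ in measure. Apply Fatou's lemma in (8), use (6) and (7), and let $\delta\downarrow0$:
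$$\int_{H^{-1}(B)}w\,1_{\{|e^{\mathrm i\zeta\partial_mH_k}-1|>1\}}\le C\zeta^\gamma\int_{2B}v^{2\gamma/d}.$$
Averaging over $\zeta$, and using $(*)$ and (2), we get for every $\lambda>0$
$$|\{x\in B:\ |\partial_mH_k(G(x))|>7\lambda\}|\le C\lambda^{-\gamma}\int_{2B}v^{2\gamma/d}.$$
Shrinking $B$ shows that $\lambda\le Cv(x)^{2/d}$ at almost every $x$ where $|\partial_mH_k(G(x))|>7\lambda$. Letting $\lambda$ run through the positive rationals gives (3). Lemma 2.2 completes the proof of (a). $\square$

### 3.2 Proof of Theorem 3.1: sufficient conditions

In this subsection $\mathcal L_i$ denotes the layers of $\mu$, and a superscript $G$ marks the quantities of the warped procedure. For $f_i=\sum_{Q\in\mathcal L_i}c_Q\Psi_Q$, consider the inequality
$$\sum_{R\in\mathcal D_j}w(R^*)|a_R(f_i\circ H)|^r\le CK_{j-i}\sum_{Q\in\mathcal L_i}|Q||c_Q|^r,\qquad K_k=\begin{cases}2^{-k\tau},&k>j_0,\\2^{-kd(1-r)_+},&k\le j_0.\end{cases}\tag{9}$$

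**Lemma 3.1.** *Suppose there are $\tau>\gamma$ and $0<r_0<q$ such that, for each $r\ge r_0$, (9) holds for all $i$, $j$ and $(c_Q)$. Then $S_1^G\le CS_1$ and $S_2^G\le CS_2$. In particular, $G$ is lossless at $\alpha$.*

*Proof.* Decompose $f=\sum_if_i$ into layers. Since $v\ge c$, we have $a_R(f\circ H)=\sum_ia_R(f_i\circ H)$. Put $\gamma_r=d(p-r)/2$, so that $\gamma_q=\gamma$. Then
$$\sum_Qm_Qb_Q^r\asymp\sum_i2^{i\gamma_r}\sum_{Q\in\mathcal L_i}|Q||a_Q(f)|^r,$$
and similarly on the warped side, with $\mathcal D_j$ and $w(R^*)$.

As $p+q>2$, we have $d(1-r)_+<\gamma_r<\tau$ for $r$ near $q$. So $2^{k\gamma_r}K_k$ decays geometrically in $|k|$. Young's inequality, or subadditivity if $r<1$, gives
$$\sum_Rm_R^G(b_R^G)^r\le C\sum_Qm_Qb_Q^r.\tag{10}$$

Fix two such exponents $r_1<q<r_2$. Given $u>0$, split $f$ according to whether $b_Q>u$ or $b_Q\le u$. The right side of (10) is at most $CS_1u^{r_1-q}$ for the first part with $r=r_1$. It is at most $CS_1u^{r_2-q}$ for the second part with $r=r_2$. Markov's inequality gives $S_1^G\le CS_1$.

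Finally, (9) with $r=p$ and Minkowski's inequality give $S_2^G\le CS_2$, because $0<\gamma<\tau$. Losslessness follows from Lemma 2.3. $\square$

If $w\in\mathcal A_1$ and $r\ge1$, then (9) always holds for $j\le i+j_0$. Indeed, Jensen's inequality gives
$$w(R^*)|a_R(f_i\circ H)|^r\le C\int_{R^*}|f_i\circ H|^rw,\tag{11}$$
and the sum over $R\in\mathcal D_j$ is at most $C\|f_i\|_r^r\le C\sum|Q||c_Q|^r$.

#### 3.2.1 Quasiconformal warps

We prove (b). By (H2), there is $\tau\in(\gamma,q)$ with $v^{2\tau/d}\in\mathcal A_1$. If $d=1$, take $r_0=\tau$. If $d\ge2$, then $q>2d/(d+2)\ge1$ and we take $r_0=\max(\tau,1)$.

Let $j>i+j_0$. By Lemma 2.2, $H(R^*)$ lies in a cube $B_R$ with $\mu(B_R)\le C2^{-jd}$. The coefficient $a_R(\Psi_Q\circ H)$ vanishes unless $B_R$ meets $Q^*$. In that case Lemma 2.1 places $B_R$ inside a fixed cube $\tilde Q\supset Q^*$ of side at most $C\ell(Q)$. Thus each $R$ interacts with a bounded number of $Q\in\mathcal L_i$, and it suffices to treat one $Q$.

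Since $\Psi_R$ has mean zero and $r\ge\tau$,
$$|a_R(\Psi_Q\circ H)|^r\le C(\ell(B_R)/\ell(Q))^\tau.$$
Lemma 2.1 also gives $\ell(B_R)^d\le C2^{-jd}w$ a.e. on $R^*$. Using (2), we conclude that
$$\sum_{R\in\mathcal D_j}w(R^*)|a_R(\Psi_Q\circ H)|^r\le C\Big(\frac{2^{-j}}{\ell(Q)}\Big)^\tau\int_{\tilde Q}v^{2\tau/d}\le C|Q|\,2^{-(j-i)\tau}.\tag{12}$$
The last step uses $v^{2\tau/d}\in\mathcal A_1$ and $V_{\tilde Q}\asymp2^{id}|Q|$.

Now let $j\le i+j_0$. By (11), only the case $r<1$ remains. Then $d=1$, and by subadditivity we may again treat one $Q$. The interval $I=G(Q^*)$ has length comparable to $2^{-i}$, so it meets a bounded number of the $R^*$. For each of them $|a_R(\Psi_Q\circ H)|\le C2^{j-i}$. Since $w\in\mathcal A_1$, we also have $w(R^*)\le C2^{i-j}w(I)=C2^{i-j}|Q^*|$. This proves (9), and Lemma 3.1 gives (b). $\square$

#### 3.2.2 The sorted warp

We prove (c). Let $Z:[0,1]\to\Omega$ distribute the binary digits of a number among the $d$ coordinates in turn. Up to null sets, $Z$ is a measure preserving bijection that sends $2^d$-adic intervals onto dyadic cubes. It satisfies $|Z(z)|_\infty^d\asymp z$.

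Let $E_k=\{2^k\le v^2<2^{k+1}\}$. Order the points of $\Omega$ by decreasing $k$, and within each $E_k$ by increasing $Z^{-1}(x)$. Define
$$\Gamma(x)=\mu\{x':\ x'\text{ precedes }x\},\qquad G=Z\circ\Gamma.$$
The map $\Gamma$ is the probability integral transform of an injective statistic with no atoms. So $G$ is a warp, which we call the *sorted warp*.

*Step 1: $w\in\mathcal A_1$.* Put $U=2^k$ on the interval $\Gamma(E_k)$. Then $U$ is nonincreasing and $w\circ Z\asymp U$. Given $z$, let $\lambda=2AU(z)$, where $A$ is the $\mathcal A_1$ constant of $v^2$. Note that $\lambda\ge\int v^2$.

The maximal dyadic cubes on which the mean of $v^2$ exceeds $\lambda$ cover $\{v^2>\lambda\}$. On each of them this mean is at most $2^d\lambda$, so $|Q|\le2^d\lambda\mu(Q)$ by the Cauchy–Schwarz inequality. They lie in $\{v^2>2U(z)\}$, whose $\mu$-measure is at most $z$. Hence
$$\int_0^zU\le\int_{\{\Gamma<z\}}v^2d\mu\le\lambda z+|\{v^2>\lambda\}|\le CzU(z).\tag{13}$$
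It follows that $U(z/2)\le CU(z)$ and $w(y)\asymp U(|y|_\infty^d)$.

For a cube $R$, let $\rho=\max_R|y|_\infty$. If $\ell(R)\le\rho/2$, then $w$ is comparable to a constant on $R$. Otherwise (13) bounds the mean of $w$ on $R$ by $CU(\rho^d)\le C\inf_Rw$. So $w\in\mathcal A_1$.

*Step 2: the boundary of a warped cube.* Let $\alpha<1/(pd)$. Then $\gamma<1<q$, and we take $\tau\in(\gamma,1)$ and $r_0=1$. Let $\Pi_j$ be the image under $(H,H)$ of the symmetric measure
$$2^{jd}\min\{w(y),w(y')\}\,1_{\{|y-y'|\le h\}}\,dy\,dy',\qquad h=\max_{R\in\mathcal D_j}\operatorname{diam}R^*\asymp2^{-j}.$$

Let $P$ be a dyadic cube. Up to a null set, $G(P\cap E_k)=Z(I_k)$, where $I_k$ is an interval of length
$$\mu(P\cap E_k)\le4^{-k}\int_Pv^2\le C4^{-k}V_P|P|.$$
The set $Z(I_k)$ is a union of dyadic cubes of volume at most $|I_k|$, with at most $2^{d+1}$ cubes of each size. In a cube of side $l$, the points within distance $h$ of the boundary have measure at most $Ch^\tau l^{d-\tau}$. Summing over these cubes gives $Ch^\tau|I_k|^{1-\tau/d}$.

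On $Z(I_k)$ we have $w<2^{k+1}$. As $\tau/d<1/2$, it follows that
$$\Pi_j(P\times P^c)\le Ch^\tau\sum_{2^{k+1}>V_P}2^k\big(4^{-k}V_P|P|\big)^{1-\tau/d}\le C\Big(\frac{2^{-j}}{\ell(P)}\Big)^\tau\int_Pv^{2\tau/d}.\tag{14}$$

*Step 3: proof of (9).* By (11), we may assume $j>i+j_0$. We use the zero mean of $\Psi_R$, Jensen's inequality and Step 1, and then the bounded overlap in $\mathcal L_i$. The left side of (9) is at most
$$C\int|f_i(x)-f_i(x')|^r\,d\Pi_j\le C\sum_{Q\in\mathcal L_i}|c_Q|^r\int|\Psi_Q(x)-\Psi_Q(x')|\,d\Pi_j.$$

By symmetry, we may take $x\in Q^*$ in the last integral. Let $P$ be the largest dyadic cube of side at most $\ell(Q)$ that contains $x$ but not $x'$. Then $|\Psi_Q(x)-\Psi_Q(x')|\le C\ell(P)/\ell(Q)$. All such $P$ lie in a cube $\tilde Q\supset Q^*$ of side at most $C\ell(Q)$. By (14) and $\tau<1$, the integral is at most
$$C\sum_{P\subset\tilde Q,\ \ell(P)\le\ell(Q)}\frac{\ell(P)}{\ell(Q)}\Big(\frac{2^{-j}}{\ell(P)}\Big)^\tau\int_Pv^{2\tau/d}\le C\Big(\frac{2^{-j}}{\ell(Q)}\Big)^\tau\int_{\tilde Q}v^{2\tau/d}.$$
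Since $v^{2\tau/d}\in\mathcal A_1$ by (H1), we finish as in (12). Lemma 3.1 gives (c). $\square$

### 3.3 Consequences and examples

**Corollary 3.1.** *Let $d\ge2$. For a residual set of positive functions $g\in C(\Omega)$, the model with $v^{-2}=g/\int g$ has a warp that is lossless at every $\alpha<1/(pd)$, and no warp that is lossless at any $\alpha>1/(pd)$.*

*Proof.* Conditions (H1) and (H2) hold, so the first claim is Theorem 3.1(c).

Suppose that $G$ is lossless at some $\alpha>1/(pd)$. Then $H$ is quasiconformal, and so is its inverse $G$ on the open set $H((0,1)^d)$. Both have bounded Jacobians, hence bounded derivatives. Therefore $G$ is bi-Lipschitz on some closed dyadic cube $P$, and a multiple of $G$ sends $g\,dx|_P$ to Lebesgue measure on its image.

Theorem 4.1 of Dymond, Kaluža and Kopecká (2018) implies that the functions in $C(P)$ admitting such a bi-Lipschitz map form a $\sigma$-porous, hence meagre, set. Restriction from $C(\Omega)$ to $C(P)$ is continuous and open, and there are countably many $P$. So $g$ lies in a fixed meagre set. $\square$

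**Corollary 3.2.** *Let $d=1$ and let $G$ be the primitive of $v^{-2}$. Then $G$ is lossless at every $\alpha<1/3$ for which (H2) holds. There is a positive continuous $v$ for which $G$ is lossless at no $\alpha>1/3$.*

*Proof.* The first claim is Theorem 3.1(b). For small $\epsilon>0$, the function
$$H(y)=y+\epsilon\sum_{j>j_0}j^{-2}2^{-j}\sum_{R\in\mathcal D_j,\ R^*\subset(0,1)}\Psi_R(y)$$
is a $C^1$ diffeomorphism of $[0,1]$. Take $v^2=H'\circ H^{-1}$, so that $G=H^{-1}$. The function $f(x)=x$ has finitely many nonzero coefficients, so it lies in $\mathcal M(\hat f,\alpha)$. But $[f\circ H]^q\ge cj^{-2q}2^{j(\gamma-q)}$ for all large $j$, which is unbounded when $\alpha>1/3$. Lemma 2.3 concludes. $\square$

**Remark 3.1.** Under (H2) and for $1/(pd)<\alpha<1/(d+2)$, a lossless warp exists exactly when the equation $|\det DG|=v^{-2}$ can be solved by a quasiconformal warp. This is a version of the quasiconformal Jacobian problem of David and Semmes (1990). We do not settle the endpoint cases of Theorem 3.1.

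**Example 3.1.** Let $v\propto|x|_\infty^{-\sigma/2}$ with $0<\sigma\max(1,\alpha p)<d$. The radial map $G(x)=x|x|_\infty^{\sigma/d}$ is a quasiconformal warp, so it is lossless if $\alpha<1/(d+2)$.

An isolated power singularity therefore causes no loss, which suggests looking at larger singular sets.

**Question 3.1.** *Can every warp lose a power of $n$ over a usual Besov ball?*

## 4 Minimax study over usual Besov balls

In this section
$$v(x)\propto|x_1-\tfrac12|^{-\sigma/2},\qquad0<\sigma<1,$$
which satisfies (H1). Let $p\le\pi\le\infty$ and $1/\pi<s<1$. The ball $B_{s,\pi,\infty}(L)$ consists of the functions with $\|f\|_\pi\le L$ and $\|\Delta_zf\|_\pi\le L|z|^s$ for all $z$. The exponent of a procedure is
$$e(\tilde f)=\sup\Big\{\alpha:\ \sup_{f\in B_{s,\pi,\infty}(L)}\mathbb E_f\|\tilde f-f\|_p^p=O(n^{-\alpha p})\Big\}.$$
Put $s'=s-1/\pi$ and
$$\beta(\theta)=\min\Big\{\frac s{2s+d},\ \frac{s'+1/p}{2s'+d+\theta}\Big\}.$$

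**Theorem 4.1.** *The minimax exponent is $\beta(\sigma)$, and $e(\hat f)=\beta(\sigma)$. Over all warps,*
$$\max_Ge(\hat f^G)=\min\Big\{\beta(\sigma),\ \max\Big(\beta(d\sigma),\frac1{pd}\Big)\Big\}.$$
*The maximum is attained by the sorted warp or by the Rosenblatt warp $(G_1(x_1),x_2,\dots,x_d)$, where $G_1$ is the distribution function of $x_1$ under $\mu$.*

The first sentence is a benchmark, obtained by standard arguments. For $d=1$, $\beta(\sigma)$ is the exponent in the lower bound of Chesneau (2005, Theorem 3.5). The new statement is the formula for the best warp.

### 4.1 Proof of Theorem 4.1: upper bounds

We treat $\hat f$ and the Rosenblatt procedure together, with $\theta=\sigma$ for the first and $\theta=d\sigma$ for the second. Let $\alpha<\beta(\theta)$. This means
$$sq>\gamma\qquad\text{and}\qquad1+s'q>\alpha p(d+\theta).\tag{15}$$

In the variable $x$, the cube $Q^*$ corresponds to a box $D_Q$, equal to $Q^*$ or $H(Q^*)$. Its volume is $\omega(Q^*)$. Group the cubes of a level $j>j_0$ according to the dyadic number $t$ such that $\max_{D_Q}|x_1-\frac12|\in(t/2,t]$.

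Within a group, the boxes have length comparable to some $l\le Ct$ in the first direction, and comparable to $2^{-j}\le Cl$ in the others. Here $l=2^{-j}$ for $\hat f$, and $l=2^{-j}t^{-\sigma}$ for the Rosenblatt procedure. In both cases
$$\nu(Q)\asymp l^dt^\theta.$$
The uniform distribution on $Q^*$ corresponds to a distribution on $D_Q$ with density at most $C/|D_Q|$. By the zero mean of $\Psi_Q$ and Jensen's inequality,
$$\omega(Q^*)|a_Q(F)|^p\le\frac C{|D_Q|}\iint_{D_Q\times D_Q}|f(x)-f(x')|^p\,dx\,dx'.$$
The sum over the group is thus at most
$$C\sup_{|z|\le Cl}\int_{|x_1-1/2|\le t}|\Delta_zf|^p\le Ct^{1-p/\pi}l^{sp}.$$
The weights $\omega(Q^*)$ of the group add up to at most $Ct$. So for $r\in\{q,p\}$, Hölder's inequality bounds the sum of $\omega(Q^*)|a_Q(F)|^r$ over the group by $Ct^{1-r/\pi}l^{sr}$.

Level $j_0$ contributes a constant. For fixed $t$ the values of $l$ form a geometric sequence, so (15) gives
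$$\Sigma_r\le C+C\sum_t\sum_{l\le Ct}t^{1-r/\pi}l^{sr}(l^dt^\theta)^{-\alpha p}\le C+C\sum_tt^{1+s'r-\alpha p(d+\theta)}\le C.$$
By (5) and Lemma 2.3, $e(\hat f)\ge\beta(\sigma)$, and the Rosenblatt warp has exponent at least $\beta(d\sigma)$.

For $d\ge2$, Section 3.2.2 and Lemma 3.1 transfer the uniform bound on $S_1+S_2$ from $\hat f$ to the sorted warp. Its exponent is therefore at least $\min\{\beta(\sigma),1/(pd)\}$.

### 4.2 Proof of Theorem 4.1: lower bounds

#### 4.2.1 All estimators

Pack the slab $\{0\le x_1-\frac12\le t\}$ with cubes of side $l\le t$. Place on each a smooth bump of height $a=cl^st^{-1/\pi}$, with an arbitrary sign. For small $c$, the resulting functions lie in the ball. Changing one sign gives a Kullback divergence of at most $Cna^2l^dt^\sigma$.

When this quantity is bounded, Assouad's lemma (Tsybakov (2004)) bounds the minimax risk below by $ca^pt$. Take first $t=1/2$ and $l=n^{-1/(2s+d)}$, and then $t=l=n^{-1/(2s'+d+\sigma)}$. It follows that no estimator has exponent larger than $\beta(\sigma)$.

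#### 4.2.2 All warps

Fix a warp $G$, and suppose that $1/(pd)<\alpha<e(\hat f^G)$. It remains to prove that $\alpha\le\beta(d\sigma)$. We already know that $\alpha<s/(2s+d)$. The idea is that the noisy slab separates two halves of $\Omega$, so every warp must make it thin.

For small $t$, let
$$\phi(x)=\max\{-1,\min\{1,(x_1-\tfrac12)/t\}\},\qquad\Phi=\phi\circ H,\qquad a=ct^{s'}.$$
Since $\|\Delta_z\phi\|_\pi\le C\min(1,|z|/t)(t+|z|)^{1/\pi}$, the function $a\phi$ lies in the ball. The constants below do not depend on $t$.

*Step 1: approximation by Lipschitz functions.* We claim that for each $h>0$ there is a $(C/h)$-Lipschitz function $\Phi_h$ such that
$$\int|\Phi-\Phi_h|^pw\le Ca^{-q}h^\gamma.\tag{16}$$
For $h>1$, take $\Phi_h=0$. Otherwise choose $J$ with $2^{-J}\asymp h$. Then choose $n$ with $\varepsilon_n\asymp ah^{d/2}$, so that $|a_R(a\Phi)||R|^{1/2}\le\kappa\varepsilon_n/2$ at all levels above $J$. This $n$ is large when $t$ is small.

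Run $\hat f^G$ with true function $a\phi$. With probability at least $1/2$, the $O(n)$ noise variables it uses all satisfy $|\eta_R|\le\kappa\varepsilon_n/2$. On this event, no level above $J$ is kept, and the kept coefficients are at most $Ca$. By (4), $a^{-1}\hat f^G\circ H$ is then $(C/h)$-Lipschitz. Some outcome in the event has loss at most twice the risk, hence at most $C(ah^{d/2})^{2\alpha p}$. This proves (16).

*Step 2: regularity along lines.* Given $\epsilon>0$, take $h=C|z|/\epsilon$, so that $|\Delta_z\Phi_h|\le\epsilon/2$. By (16) and Markov's inequality,
$$\int\min\{w(y),w(y+z)\}\,1_{\{|\Delta_z\Phi|>\epsilon\}}\,dy\le C\epsilon^{-p-\gamma}a^{-q}|z|^\gamma.$$
Put $r=p+\gamma+1$. Integrating over $0<\epsilon\le2$ gives
$$\int\min\{w(y),w(y+z)\}\,|\Delta_z\Phi|^r\,dy\le Ca^{-q}|z|^\gamma.$$

Fix $1<\tau<\gamma$. For a line $\Lambda$ parallel to a given axis, define
$$\mathcal E_\rho(\Lambda)=\iint_{y,y'\in\Lambda\cap\Omega,\ |y-y'|\le\rho}\min\{w(y),w(y')\}\frac{|\Phi(y)-\Phi(y')|^r}{|y-y'|^{1+\tau}}.$$
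Integration over these lines gives
$$\int\mathcal E_\rho(\Lambda)\,d\Lambda\le Ca^{-q}\rho^{\gamma-\tau}.\tag{17}$$
In particular $\mathcal E_1(\Lambda)<\infty$ for almost every line, and we recall that $w\ge c$. By the inequality of Garsia, Rodemich and Rumsey (1970), $\Phi$ has a continuous version on such a line, and on each of its segments $I$,
$$(\operatorname{osc}_I\Phi)^r\le C|I|^{\tau-1}\iint_{I\times I}\frac{|\Phi(y)-\Phi(y')|^r}{|y-y'|^{1+\tau}}.\tag{18}$$

*Step 3: many lines cross the slab quickly.* The sign of $H_1-\frac12$ is not a.e. constant. By Fubini's theorem, there are an axis and a family of lines parallel to it, of measure $3c_0>0$, on which both signs occur with positive length. For small $t$, on a subfamily of measure at least $2c_0$, the function $\Phi$ takes both values $-1$ and $1$ with positive length.

We also have
$$|\{|\Phi|<1\}|=\mu\{|x_1-\tfrac12|<t\}\le Ct^{1+\sigma}.$$
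So on a further subfamily of measure at least $c_0$, the set $\{|\Phi|<1\}$ has length at most $\rho=C't^{1+\sigma}$.

By continuity, each of these lines contains an open segment $I$ on which $|\Phi|<1$, with the values $-1$ and $1$ at its ends. Then $|I|\le\rho$, and $w\ge ct^{-\sigma}$ a.e. on $I$. Inequality (18) gives
$$\mathcal E_\rho(\Lambda)\ge ct^{-\sigma}\rho^{1-\tau}.$$
Comparing with (17), we obtain $t^{1+s'q}\le Ct^{(1+\sigma)\gamma}$ for all small $t$. Thus $1+s'q\ge(1+\sigma)\gamma$, that is,
$$\alpha\le\frac{s'+1/p}{2s'+d+d\sigma}.$$
Theorem 4.1 is proved. $\square$

### 4.3 An example

The loss already occurs under quadratic risk. For $p=\pi=2$, $d=4$ and $s=9/10$, Theorem 4.1 gives the following exponents.

| $\sigma$ | Minimax, attained by $\hat f$ | Best warp | Attained by |
|---|---|---|---|
| $1/4$ | $9/58$ | $9/58$ | Rosenblatt warp |
| $1/2$ | $9/58$ | $9/68$ | Rosenblatt warp |
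| $3/4$ | $9/58$ | $1/8$ | sorted warp |

In all three rows the minimax exponent is that of homogeneous noise. The slower rates in the last two rows come entirely from warping.

## 5 Appendix

*Proof of Lemma 2.2.* We use two standard facts (see Hencl and Koskela (2014)). Homeomorphisms in $W^{1,d}_{\rm loc}$, and continuous maps in $W^{1,r}$ with $r>d$, send null sets to null sets and satisfy the area formula. Maps of the second kind are also differentiable a.e.

If $H$ is of either kind, then (2) and injectivity outside a null set give $|\det DH|=w$ a.e. As $\int w=1$, quasiconformality implies (3).

Conversely, assume (3). Then $\int|DH|^{2d}\le C\int w^2=C\int v^2<\infty$, so $H$ has a continuous version on $\Omega$. Given a cube $R$, choose $y,y'\in R$ with
$$\rho=|H(y)-H(y')|=\operatorname{diam}H(R).$$
Let $B$ be a cube of side $\min(2\rho,1)$ containing all points of $\Omega$ within distance $\rho$ of $H(y)$. Then $H(R)\subset B$. The function $\phi=(1-|H-H(y)|/\rho)_+$ equals $1$ at $y$ and $0$ at $y'$. By (2) and Lemma 2.1,
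$$\int|\nabla\phi|^{2d}\le C\rho^{-2d}\int_Bv^2\le C/\mu(B).$$
Morrey's inequality gives $1\le C|y-y'|^d\int|\nabla\phi|^{2d}$, so $\mu(B)\le C|R|$. Consequently
$$w(R)\le|B|\le C\mu(B)V_B\le C|R|\inf_Rw,$$
and $w\in\mathcal A_1$.

Next, the fibres of $H$ are finite. Indeed, given $k$ points with the same image, take disjoint cubes of a common small side $h$ containing them. The corresponding cubes $B$ share a point. By Lemma 2.1 they lie in one cube of $\mu$-measure at most $Ch^d$. Hence $kh^d\le Ch^d$.

We finish with a degree argument, as in Lemma 2.13 of Dymond, Kaluža and Kopecká (2018). Call a point regular if it is alone in its fibre and $H$ has an invertible differential there. Images and preimages of null sets are null, so almost every point is regular.

Let $y$ be an interior point, and let $O$ be a small ball around it with $H(y)\notin H(\partial O)$. The degree $\deg(H,O,\cdot)$ is constant on a ball $O'$ around $H(y)$. The open set $O\cap H^{-1}(O')$ contains a regular point, so this degree is $\pm1$. Thus $H(O)\supset O'$, and $H$ is open.

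If two interior points had the same image, disjoint neighbourhoods of them would have images sharing an open set. Some regular point would then not be alone in its fibre. So $H$ is a homeomorphism of $(0,1)^d$ onto an open set, and (3) reads $|DH|^d\le C|\det DH|$. $\square$

*Proof of Lemma 2.3.* **1.** By the bounded overlap of the layers, a sum $\sum_{Q\in\mathcal S}\nu(Q)^{-1/2}1_{Q^*}$ is pointwise at most a constant times the supremum of its terms. So for any family $\mathcal S$,
$$\Big\|\sum_{Q\in\mathcal S}\nu(Q)^{-1/2}1_{Q^*}\Big\|_{\mathbb L^p(\omega)}^p\le C\sum_{Q\in\mathcal S}m_Q.\tag{19}$$
Put $u=\kappa\varepsilon_n$. If $\nu(Q)\ge\varepsilon_n^2$, the error on the coefficient $a_Q(F)$ is at most
$$3\nu(Q)^{-1/2}\big(\min(b_Q,u)+|\eta_Q|1_{\{|\eta_Q|>u/2\}}\big).$$
We bound three contributions in the norm $(\mathbb E\|\cdot\|^p_{\mathbb L^p(\omega)})^{1/p}$.

For the first term, $\min(b,u)\le\sum_{k\ge0}2^{-k}u\,1_{\{b>2^{-k-1}u\}}$. By (19), it contributes at most $CS_1^{1/p}u^{2\alpha}$.

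For the second, $\mathbb E|\eta_Q|^p1_{\{|\eta_Q|>u/2\}}\le C\varepsilon_n^{2p}$ when $\kappa$ is large. Layer $i$ therefore contributes at most $C2^{id/2}\varepsilon_n^2$. The sum over $2^{-id}\ge\varepsilon_n^2$ is at most $C\varepsilon_n\le C\varepsilon_n^{2\alpha}$.

Finally, the cubes with $\nu(Q)<\varepsilon_n^2$ contribute at most
$$C\sum_{2^{-(i+1)d}<\varepsilon_n^2}(S_22^{-i\gamma})^{1/p}\le CS_2^{1/p}\varepsilon_n^{2\alpha}.$$

**2.** Interpolation between $p=2$ and $p=\infty$ gives $\sum_Q|Q||a_Q(\phi)|^p\le C\|\phi\|_p^p$. Apply this to $\phi=\hat f-f$. A coefficient with $b_Q\le\kappa\varepsilon_n/2$ or $\mu(Q)<\varepsilon_n^2$ is discarded with probability at least $1/2$. Since $\varepsilon_{n+1}\asymp\varepsilon_n$, it follows that
$$\sum_Q|Q||a_Q(f)|^p\,1_{\{b_Q\le u\ \text{or}\ \mu(Q)\le u^2\}}\le Cu^{2\alpha p}$$
for small $u$. This also holds for large $u$, because $f\in\mathbb L^p$.

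Taking $u^2=2^{-id}$ bounds $S_2$. The same inequality gives $\sum_Qm_Q1_{\{u/2<b_Q\le u\}}\le Cu^{-q}$, and a dyadic summation bounds $S_1$.

**3.** As $p\ge2$, the Jensen and Cauchy–Schwarz inequalities give
$$\underline w_R|R||a_R(\phi)|^p\le C\int_{R^*}|\phi|^pw.$$
Hence $\sum_{R\in\mathcal D_j}\underline w_R|R||a_R(\phi)|^p\le C\|\phi\|^p_{\mathbb L^p(w)}$, uniformly in $j$. The argument of part 2, applied to a single level, yields
$$\sum_{R\in\mathcal D_j}\underline w_R|R|^{1-p/2}\,1_{\{|a_R(F)||R|^{1/2}>u\}}\le Cu^{-q}$$
for all $j$ and all $u>0$. Taking $u=b\,2^{-jd/2}$ gives $[F]<\infty$. $\square$

## References

Antoniadis, A., Pensky, M. and Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM Probab. Stat.* 18, 1–41.

Bourdaud, G. and Sickel, W. (1999). Changes of variable in Besov spaces. *Math. Nachr.* 198, 19–39.

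Brown, L.D. and Low, M.G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* 24, 2384–2398.

Burago, D. and Kleiner, B. (1998). Separated nets in Euclidean space and Jacobians of biLipschitz maps. *Geom. Funct. Anal.* 8, 273–282.

Chesneau, C. (2005). A maxiset approach of a Gaussian noise model. Preprint hal-00004331v5.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1, 54–81.

Cohen, A., DeVore, R., Kerkyacharian, G. and Picard, D. (2001). Maximal spaces with given rate of convergence for thresholding algorithms. *Appl. Comput. Harmon. Anal.* 11, 167–191.

David, G. and Semmes, S. (1990). Strong $A_\infty$ weights, Sobolev inequalities and quasiconformal mappings. In *Analysis and Partial Differential Equations*, Dekker, 101–111.

Dymond, M., Kaluža, V. and Kopecká, E. (2018). Mapping $n$ grid points onto a square forces an arbitrarily large Lipschitz constant. *Geom. Funct. Anal.* 28, 589–644. arXiv:1704.01940.

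Garsia, A.M., Rodemich, E. and Rumsey, H. (1970). A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana Univ. Math. J.* 20, 565–578.

Hencl, S. and Koskela, P. (2014). *Lectures on Mappings of Finite Distortion.* Lecture Notes in Mathematics 2096, Springer.

Kerkyacharian, G. and Picard, D. (2000). Thresholding algorithms, maxisets and well-concentrated bases. *Test* 9, 283–344.

Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli* 10, 1053–1105.

Koch, H., Koskela, P., Saksman, E. and Soto, T. (2014). Bounded compositions on scaling invariant Besov spaces. *J. Funct. Anal.* 266, 2765–2788. arXiv:1209.6477.

Kulik, R. and Raimondo, M. (2009). Wavelet regression in random design with heteroscedastic dependent errors. *Ann. Statist.* 37, 3396–3430.

McMullen, C.T. (1998). Lipschitz maps and nets in Euclidean space. *Geom. Funct. Anal.* 8, 304–314.

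Oliva, M. and Prats, M. (2017). Sharp bounds for composition with quasiconformal mappings in Sobolev spaces. *J. Math. Anal. Appl.* 451, 1026–1044. arXiv:1612.00689.

Pham Ngoc, T.M. (2009). Regression in random design and Bayesian warped wavelets estimators. *Electron. J. Stat.* 3, 1084–1112.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* 23, 470–472.

Stein, E.M. (1993). *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals.* Princeton University Press.

Tsybakov, A.B. (2004). *Introduction à l'estimation non-paramétrique.* Springer.

Vodop'yanov, S.K. (1989). Mappings of homogeneous groups and imbeddings of functional spaces. *Siberian Math. J.* 30, 685–698.
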